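# Instance-Optimal Inertial Algorithms for Split Variational Inclusion Problems with a Large Gaussian Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how fast a split variational inclusion problem can be solved when its matrix has independent Gaussian entries and proportionally growing dimensions. The two maximal monotone operators are deterministic, and are arbitrary apart from a strict solvability condition and a nontriviality condition. Only products with the matrix and its adjoint are counted. For each fixed $n$, the least squared distance to the minimum-norm solution attainable in $n$ rounds of products is asymptotically equal to an explicit number $E_n$, which decays geometrically in $n$. The lower bound covers all adaptive randomized methods whose number of products is sublinear in the dimension. An inertial algorithm with one product of each kind per round attains $E_n$, and a simpler one attains $2E_n$. In the same limit, for noisy Gaussian compressed sensing above the $\ell_1$ recovery threshold, a parameter-free message passing iteration is shown to minimize the constrained LASSO objective at the best possible linear rate.

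**Keywords** Split variational inclusion problem · Inertial method · Average-case complexity · Approximate message passing · Compressed sensing

**Mathematics Subject Classification** 47J25 · 65K15 · 68Q25 · 90C25 · 60B20

## 1 Introduction

Let $F_1$ and $F_2$ be maximal monotone operators on $\mathbb R^N$ and $\mathbb R^M$, and let $A$ be an $M\times N$ matrix with adjoint $A^*$. The split variational inclusion problem of Moudafi [1] is

$$\text{find } x\in\mathbb R^N\quad\text{such that}\quad 0\in F_1(x)\ \text{ and }\ 0\in F_2(Ax).\tag{SVIP}$$

It contains the split feasibility problem [2] and the split minimization problem. The sets $C=F_1^{-1}(0)$ and $Q=F_2^{-1}(0)$ are closed and convex, and so is the solution set $\Omega=C\cap A^{-1}Q$. We write $x^*$ for its element of least norm, with $x^*=0$ if $\Omega=\emptyset$.

Byrne et al. [3] solved (SVIP) by the resolvent iteration $x_{n+1}=J_{\lambda F_1}(x_n-\gamma A^*(I-J_{\lambda F_2})Ax_n)$. Many later methods aim to speed it up by inertia [4] or by self-adaptive step sizes [5]. Tan, Qin and Yao [6] combined both devices in four strongly convergent algorithms, two of which converge to $x^*$. Their evidence for speed is experimental. They compare error curves on random problems, including compressed sensing, and observe that the dimension has little effect. Such comparisons raise a basic question: *on a given random problem, how low can the error curve be, and which algorithm attains it?*

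Three lines of work bear on this question. Worst-case lower bounds [7–9] describe the hardest member of a class, rather than a given pair $F_1,F_2$. Average-case analysis gives exact error curves and optimal methods for quadratic problems [10, 11], where the iterates are polynomials in $A^*A$. With convex constraints, it gives rates for particular methods such as projected gradients [12]. Finally, approximate message passing (AMP) [13–16] is known to approach the minimizers of certain random convex problems [17, 18].

A Bayesian version of AMP is also optimal among first-order methods for *estimating a planted signal* [19, 20]. These are the closest earlier lower bounds. Their target is independent of the Gaussian matrix, whereas $x^*$ is a nonlinear function of the whole matrix. They therefore do not bound the optimization error.

We answer the question for Gaussian $A$, under Conditions (C1)–(C3) below, in the limit $N\to\infty$ with $M$ proportional to $N$ and $n$ fixed. The sets $C$ and $Q$ determine a number $s$ and two probability generating functions $\phi,\psi$. Put

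$$E_n=s^2\bigl[1-(\phi\circ\psi)^{\circ n}(\phi(0))\bigr].$$

1. No method with $n$ rounds of products with $A$ and $A^*$, and $o(N)$ products in all, has squared error asymptotically below $E_n$. This holds even with randomization, unlimited computation and full knowledge of $F_1,F_2$ (Theorem 3.3).
2. An inertial algorithm with two products per round attains $E_n$ (Theorem 3.1). A version with one projection onto each of $C$ and $Q$ per round attains $2E_n$ (Theorem 3.2).
3. For the noisy constrained LASSO above the recovery threshold, the best attainable objective gap is of exact order $\alpha^n$, with $\alpha$ explicit. An AMP iteration without tuning parameters attains this order (Theorem 4.1).

The algorithms belong to the AMP family. Gaussian conditioning comes from [14, 15], the contraction of successive iterates from [14, 17, 18], and the orthogonalization of queries in a lower bound from [20]. The new step is to let an arbitrary method run, continue it until it has essentially found $x^*$, and then measure how much of $x^*$ could have been visible in each earlier round.

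Section 2 fixes the model and collects the probabilistic tools. Section 3 contains the algorithms and the lower bound. Applications and explicit examples follow in Sects. 4 and 5, and Sect. 6 concludes.

## 2 Preliminaries

All data may depend on $N$, and $N\to\infty$ with $M/N$ bounded above and away from zero. The entries of $A$ are independent $\mathcal N(0,1/N)$ variables. The letters $g,h,\zeta$ denote independent vectors with such entries in $\mathbb R^N$, $\mathbb R^M$ and $\mathbb R^d$, where $d=O(N)$. We put $\zeta_\rho=\rho\zeta+\sqrt{1-\rho^2}\,\zeta'$ with an independent copy $\zeta'$, and use the same notation for other Gaussian variables.

We write $a\approx b$ if $\|a-b\|\to0$ in probability, and $a\lesssim b$ if $(a-b)_+\to0$ in probability. A random quantity is *bounded* if its norm is below a constant with probability tending to one. A deterministic map $T:\mathbb R^d\to\mathbb R^d$ is *regular* if its Lipschitz constant and $\|T(0)\|$ are bounded in $N$. For such a map put

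$$T^\tau(z)=\mathbb E\,T(z+\tau\zeta),\qquad \omega_T(\theta)=\theta^{-1}\mathbb E\langle\zeta,T(\theta\zeta)\rangle,\qquad \omega_T(0)=0.$$

Uniformly in $N$, the map $T^\tau(z)$ is Lipschitz in $(\tau,z)$, and $\omega_T$ is Lipschitz on compact subsets of $(0,\infty)$.

The projection $P_C$ satisfies $\langle z-P_Cz,y-P_Cz\rangle\le0$ for $y\in C$, and both $P_C$ and $I-P_C$ are firmly nonexpansive [21].

A *generating function* is a power series $\phi$ with nonnegative coefficients and $\phi(1)=1$. It is nondecreasing on $[0,1]$ and $\phi'(1)$-Lipschitz on $[-1,1]$. We extend it by constants outside $[-1,1]$.

**Definition 2.1** A *procedure* makes $o(N)$ successive queries. A right query $x\in\mathbb R^N$ is answered by $Ax$, and a left query $v\in\mathbb R^M$ by $A^*v$. The number of queries and the order of their types are fixed in advance. Each query is a Borel function of the earlier answers and of a random seed independent of $A$.

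An *$n$-round method* is a procedure divided into $n$ rounds. Each round consists of a list of right queries followed by a list of left queries. Each list, possibly empty, is chosen before any of its answers is seen. The output $\hat x$ is a Borel function of the seed and the answers. All these functions may depend on $F_1,F_2$ in any way.

**Lemma 2.1** ([22–24]) *The following statements hold.*

(1) *An $\ell$-Lipschitz function $Y$ of independent $\mathcal N(0,1/N)$ variables satisfies $\mathbb P(|Y-\mathbb EY|\ge\epsilon)\le2e^{-N\epsilon^2/(2\ell^2)}$. A $d\times k$ matrix of such variables has expected operator norm at most $(\sqrt d+\sqrt k)/\sqrt N$.*

(2) *(Hermite expansion and integration by parts.) For Lipschitz $T$ and $\theta>0$, the function $\rho\mapsto\mathbb E\langle T(\theta\zeta),T(\theta\zeta_\rho)\rangle$ is a power series on $[-1,1]$ with nonnegative coefficients. Its derivative is $\theta^2N^{-1}\mathbb E\langle\nabla T(\theta\zeta),\nabla T(\theta\zeta_\rho)\rangle_F$. Moreover, $\omega_T(\theta)=N^{-1}\mathbb E\operatorname{tr}\nabla T(\theta\zeta)$.*

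(3) *(Gordon's inequality.) If $u,x$ range over nonempty compact sets and $\Psi$ is continuous, then for every real $c$,*

$$\mathbb P\Bigl(\min_u\max_x\,[\langle u,Ax\rangle+\Psi(u,x)]<c\Bigr)\le2\,\mathbb P\Bigl(\min_u\max_x\,[\|u\|\langle g,x\rangle+\|x\|\langle h,u\rangle+\Psi(u,x)]\le c\Bigr).$$

*The same holds with $\min_x\max_u$ on both sides.*

**Lemma 2.2** *Let $\Gamma$ be a $d\times k$ matrix of independent $\mathcal N(0,1/N)$ variables, with $k=o(N)$. Let $T,\bar T$ be regular and fix $R$. The following relations hold uniformly over $\|a\|,\|a'\|,\tau,\tau'\le R$.*

(1) $\langle T^\tau(\Gamma a),\bar T^{\tau'}(\Gamma a')\rangle\approx\mathbb E\langle T(\Gamma a+\tau\zeta),\bar T(\Gamma a'+\tau'\zeta')\rangle$.

(2) $\Gamma^*T^\tau(\Gamma a)\approx\omega_T\bigl(\sqrt{\|a\|^2+\tau^2}\bigr)\,a$.

(3) *If $V$ is a subspace of dimension $o(N)$ independent of $\Gamma$, then $P_VT(z+\Gamma a)\approx P_VT^{\|a\|}(z)$, uniformly also over $z\in V$ with $\|z\|\le R$.*

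*Proof* The right side of (1) is the mean of the left side. For fixed parameters, the variables $Y_\pm=\|T^\tau(\Gamma a)\pm\bar T^{\tau'}(\Gamma a')\|$ have bounded means and bounded Lipschitz constants in $\Gamma$. The inner product equals $(Y_+^2-Y_-^2)/4$. By Lemma 2.1(1), for large $N$ it deviates from its mean by more than $\epsilon$ with probability at most $4e^{-c(\epsilon)N}$.

The parameter set has an $\epsilon$-net with $e^{o(N)}$ points. Since $\|\Gamma\|$ is bounded, both sides of (1) have bounded Lipschitz constants in the parameters. A union bound over the net proves (1).

For (2), take $\bar T=I$. By Gaussian regression, the mean in (1) is $\omega_T(\sqrt{\|a\|^2+\tau^2})\langle a,a'\rangle$. Now take the supremum over unit vectors $a'$.

For (3), condition on $V$. For a unit vector $u\in V$, the variable $\langle u,T(z+\Gamma a)\rangle$ is Lipschitz in $\Gamma$ and has mean $\langle u,T^{\|a\|}(z)\rangle$. The parameters $(u,z,a)$ range over a bounded set of dimension $o(N)$, so the same net argument applies. □

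The next lemma is a form of Bolthausen's conditioning argument [14, 15].

**Lemma 2.3** *Given a procedure, one can attach a pair $(e_i,h_i)\in\mathbb R^N\times\mathbb R^M$ to its $i$th right query and a pair $(f_j,g_j)\in\mathbb R^M\times\mathbb R^N$ to its $j$th left query, on an enlarged probability space, with the following properties.*

(1) *The vectors $e_1,\dots,e_i$ are orthonormal, are determined by the first $i$ right queries, and span a space containing those queries. The same holds for the $f_j$ and the left queries.*

(2) *The vectors $h_i$ and $g_j$ are distributed as $h$ and $g$. Each is independent of the $\sigma$-field generated by the seed and all preceding answers and pairs.*

(3) *Put $\mathcal U=\operatorname{span}\{e_i\}$, $\mathcal V=\operatorname{span}\{f_j\}$, $H=\sum_ih_ie_i^*$ and $G=\sum_jg_jf_j^*$. For all bounded random $x\in\mathcal U$ and $v\in\mathcal V$,*

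$$Ax\approx Hx-G^*x,\qquad -A^*v\approx Gv-H^*v.\tag{2.1}$$

*Proof* Obtain $e_i$ and $f_j$ by the Gram–Schmidt process. If a query lies in the earlier span, choose a new orthogonal unit vector by a fixed Borel rule. Reveal $Ae_i$ or $A^*f_j$, which determines the answer to the query. At any stage, let $P$ and $P'$ project onto the spans of the earlier $e$'s and $f$'s.

Conditionally on the past, $(I-P')A(I-P)$ has the law of $(I-P')A'(I-P)$, where $A'$ is an independent copy of $A$. This follows by induction. At a right query, $P'Ae_i$ is already known. The new information $(I-P')Ae_i$ is conditionally Gaussian with covariance $(I-P')/N$, and is conditionally independent of $(I-P')A(I-P-e_ie_i^*)$. Left queries are symmetric.

Take further independent $\mathcal N(0,1/N)$ variables $\xi_{ji}$, and let $\prec$ denote the order of the queries in time. Define

$$h_i=(I-P')Ae_i+\sum_{j\prec i}\xi_{ji}f_j,\qquad g_j=-(I-P)A^*f_j-\sum_{i\prec j}\xi_{ji}e_i.$$

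Each $\xi_{ji}$ is used once, so (2) holds. The number $\langle g_j,e_i\rangle$ equals $-\langle f_j,Ae_i\rangle$ if $j\prec i$, and $-\xi_{ji}$ if $i\prec j$. With $\Xi=\sum_{i,j}\xi_{ji}f_je_i^*$, this gives

$$Ae_i=(H-G^*-\Xi)e_i.$$

In the same way, $-A^*f_j=(G-H^*+\Xi^*)f_j$. Lemma 2.1(1) gives $\|\Xi\|\approx0$, which proves (3). □

In the coordinates $f_j$ and $e_i$, the maps $G$ and $H$ are Gaussian matrices as in Lemma 2.2. Since that lemma is uniform, it applies even to vectors that depend on $G$ and $H$.

If a bounded right query $x_0$ depends only on the seed, then $\mathbb E(\|G^*x_0\|^2\mid x_0)=o(1)\|x_0\|^2$. Hence

$$Ax_0\approx Hx_0.\tag{2.2}$$

## 3 Main Results

Let $F_1,F_2$ be deterministic, with nonempty zero sets $C,Q$. For $\theta\ge0$ put

$$S(\theta)=\bigl(\mathbb E\|P_C(\theta g)\|^2\bigr)^{1/2},\quad W(\theta)=\mathbb E\langle g,P_C(\theta g)\rangle,\quad D(\theta)=\bigl(\mathbb E\operatorname{dist}(\theta h,Q)^2\bigr)^{1/2}.$$

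We assume that the following conditions hold with some $\eta\in(0,1)$ independent of $N$.

(C1) $\eta\le M/N\le1/\eta$.

(C2) There is $\bar r\in(0,1/\eta]$ with $S(\bar r)\le1/\eta$ and $W(\bar r)\ge D(S(\bar r))+\eta$.

(C3) $D(S(0))\ge\eta$.

Condition (C2) is the solvability condition given by Gordon's inequality, with a margin. Since $D(S(0))^2=\mathbb E\operatorname{dist}(AP_C0,Q)^2$, Condition (C3) says that $P_C0$ is not already nearly a solution. No smoothness, separability or error bound is assumed.

By continuity, the equation $W(r)=D(S(r))$ has a least root $r\in(0,\bar r)$. Define

$$s=S(r),\quad t=W(r)=D(s),\quad \gamma=\frac rt,\quad \beta=\omega_{I-P_Q}(s),\quad \sigma=1-\gamma\beta,\tag{3.1}$$

$$\phi(\rho)=\frac{\mathbb E\langle P_C(rg),P_C(rg_\rho)\rangle}{s^2},\qquad \psi(\rho)=\frac{\mathbb E\langle(I-P_Q)(sh),(I-P_Q)(sh_\rho)\rangle}{t^2}.\tag{3.2}$$

These quantities are computed without any product with $A$. Most of the analysis uses only the following property, which will be needed again in Sect. 4.

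**Definition 3.1** Regular maps $T_1$ on $\mathbb R^N$ and $T_2$ on $\mathbb R^M$ form a *calibrated pair*, with numbers $s,t,\alpha,\beta$ and generating functions $\phi,\psi$, if two requirements are met. First, $s,t$ are positive, $s,t,1/s,1/t,\phi'(1),\psi'(1)$ are bounded, and $m:=\phi'(1)\psi'(1)$ satisfies $\sup_Nm<1$. Second, up to errors $o(1)$ uniform in $\rho\in[-1,1]$,

$$\begin{aligned}\mathbb E\langle T_1(tg),T_1(tg_\rho)\rangle&=s^2\phi(\rho),&\omega_{T_1}(t)&=\alpha,\\ \mathbb E\langle T_2(sh),T_2(sh_\rho)\rangle&=t^2\psi(\rho),&\omega_{T_2}(s)&=\beta.\end{aligned}$$

For a calibrated pair, set

$$q_0=0,\qquad p_n=\phi(q_n),\qquad q_{n+1}=\psi(p_n),\qquad E_n=s^2(1-p_n).\tag{3.3}$$

Then $E_{n+1}\le mE_n$. The ratio $E_n/s^2$ is the probability that a branching process with alternating offspring laws $\phi,\psi$ survives for $2n+1$ generations.

**Lemma 3.1** *Under (C1)–(C3), the numbers $r,s,t,\gamma,\sigma$ stay in a compact subset of $(0,\infty)$. The maps $T_1=P_C(\gamma\,\cdot)$ and $T_2=I-P_Q$ form a calibrated pair with (3.1), (3.2) and $\alpha=1$. Moreover, $m\le1-\sigma$, with equality if $C$ and $Q$ are polyhedra.*

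*Proof* Firm nonexpansiveness gives $\mathbb E\|P_C(rg)-P_C0\|^2\le rt$, so $|s-S(0)|\le\sqrt{rt}$. Since $D$ is $\eta^{-1/2}$-Lipschitz, (C3) yields $\eta\le t+\sqrt t/\eta$. Thus $t$ is bounded away from zero. Also $t\le r\le1/\eta$ and $t\le s$.

Put $\bar s=S(\bar r)$. Monotonicity of $P_C$ and the projection inequality give

$$0\le r\,(W(\bar r)-t)\le\mathbb E\langle P_C(rg),P_C(\bar rg)-P_C(rg)\rangle\le s(\bar s-s).$$

In particular, $s\le\bar s\le1/\eta$. With $Y=(I-P_Q)(sh)$, the projection inequality for $Q$ gives

$$tD(\bar s)\ge\mathbb E\langle Y,\bar sh-P_Q(\bar sh)\rangle\ge\mathbb E\langle Y,\bar sh-P_Q(sh)\rangle=t^2+\beta s(\bar s-s).$$

Consequently $\eta\le W(\bar r)-D(\bar s)\le s(\bar s-s)\sigma/r$, so $\sigma\ge\eta^3r$. Since $\beta\ge0$, we also have $\sigma\le1$.

The maps are regular, because $\|P_C0\|\le s$ and $\|P_Q0\|\le t+s\eta^{-1/2}$. The four calibration identities hold exactly, and $\phi,\psi$ are generating functions by Lemma 2.1(2).

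A firmly nonexpansive map satisfies $\|\nabla T\|_F^2\le\operatorname{tr}\nabla T$ almost everywhere. Lemma 2.1(2) therefore gives

$$\phi'(1)\le rt/s^2,\qquad\psi'(1)\le\beta s^2/t^2.$$

Hence $m\le\gamma\beta=1-\sigma$. For polyhedra, the Jacobians are orthogonal projections almost everywhere, and equality holds. □

### 3.1 The Algorithm 3.1

The first algorithm averages the two projections over Gaussian perturbations whose size decreases according to (3.3).

> **Algorithm 3.1** The smoothed inertial algorithm for (SVIP)
>
> **Initialization:** Set $x_0=\mathbb E\,P_C(rg)$ and $v_0=0$.
>
> **Iterative Steps:** For $n\ge0$, compute
>
> $$\begin{cases}v_{n+1}=\mathbb E_h\,(I-P_Q)\bigl(Ax_n+v_n+s\sqrt{1-p_n}\,h\bigr),\\ x_{n+1}=\mathbb E_g\,P_C\bigl((1-\sigma)x_n-\gamma A^*v_{n+1}+r\sqrt{1-q_{n+1}}\,g\bigr).\end{cases}$$

**Remark 3.1**

(i) The vector $v_n$ carries the inertia. For $C=\mathbb R^N$ and $Q=\{b\}$, eliminating it gives the heavy ball method with inertial parameter $1-\sigma$.

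(ii) The projections and averages require no products with $A$. Indeed, $J_{\lambda F_1}\to P_C$ and $J_{\lambda F_2}\to P_Q$ as $\lambda\to\infty$ [21, Chap. 23]. An average over $B$ samples approximates each expectation with mean square error $O(1/B)$, uniformly in the dimension.

The analysis rests on three lemmas. The first two hold for every calibrated pair and every procedure, in the notation of Lemma 2.3.

**Lemma 3.2** *Let $\tau,\tau'\ge0$ be possibly random.*

(1) *Suppose that $v,v'\in\mathcal V$ satisfy $\|v\|^2+\tau^2\approx t^2\approx\|v'\|^2+\tau'^2$, and that $x\approx T_1^\tau(Gv)$ and $x'\approx T_1^{\tau'}(Gv')$. Then $\langle x,x'\rangle\approx s^2\phi(\langle v,v'\rangle/t^2)$. If $x\in\mathcal U$, then also $Ax+\alpha v\approx Hx$.*

(2) *Suppose that $x,x'\in\mathcal U$ satisfy $\|x\|^2+\tau^2\approx s^2\approx\|x'\|^2+\tau'^2$, and that $v\approx T_2^\tau(Hx)$ and $v'\approx T_2^{\tau'}(Hx')$. Then $\langle v,v'\rangle\approx t^2\psi(\langle x,x'\rangle/s^2)$. If $v\in\mathcal V$, then also $\beta x-A^*v\approx Gv$.*

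*Proof* By Lemma 2.2(1), $\langle x,x'\rangle$ is approximated by the function

$$\Sigma\longmapsto\mathbb E\langle T_1(Y),T_1(Y')\rangle,\qquad (Y,Y')=(\zeta,\zeta')\Sigma^{1/2},$$

evaluated at the $2\times2$ matrix with diagonal entries $\|v\|^2+\tau^2$, $\|v'\|^2+\tau'^2$ and off-diagonal entry $\langle v,v'\rangle$. This function is uniformly continuous on bounded sets, uniformly in $N$. Calibration now gives the first assertion.

Lemma 2.2(2) gives $G^*x\approx\alpha v$, and (2.1) gives the second assertion. Part (2) is symmetric. □

**Lemma 3.3** *Every procedure can be extended to a procedure whose queries include vectors $\tilde x,\tilde v$ with*

$$\|\tilde x\|\approx s,\quad\|\tilde v\|\approx t,\quad\tilde x\approx T_1(G\tilde v),\quad\tilde v\approx T_2(H\tilde x).\tag{3.4}$$

*These vectors satisfy*

$$\tilde x\approx T_1(\beta\tilde x-A^*\tilde v),\qquad\tilde v\approx T_2(A\tilde x+\alpha\tilde v).\tag{3.5}$$

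*Proof* Take $v_0=0$ and any $x_0$ that depends only on the seed and has $\|x_0\|\approx s$. After the given procedure, run $\ell$ steps of

$$v_{j+1}=T_2(Ax_j+\alpha v_j),\qquad x_{j+1}=T_1(\beta x_j-A^*v_{j+1}),\tag{3.6}$$

and then query $x_\ell$. First let $\ell$ be fixed. Starting from (2.2), induction with Lemma 3.2 gives

$$v_{j+1}\approx T_2(Hx_j),\quad x_{j+1}\approx T_1(Gv_{j+1}),\quad\|v_{j+1}\|\approx t,\quad\|x_{j+1}\|\approx s.\tag{3.7}$$

The same lemma shows that $\rho_j=\langle x_j,x_{j+1}\rangle/s^2$ satisfies $\rho_{j+1}\approx\phi(\psi(\rho_j))$. Hence $1-\rho_{j+1}\lesssim m(1-\rho_j)$, and $\|x_\ell-x_{\ell-1}\|^2\lesssim4s^2m^{\ell-1}$.

Thus $(x_\ell,v_\ell)$ satisfies (3.4) up to an error $\lesssim c\,m^{(\ell-1)/2}$, where $c$ does not depend on $\ell$. Since $\sup_Nm<1$, a diagonal choice of $\ell=\ell_N\to\infty$, slow enough and with $\ell_N=o(N)$, gives (3.4). Lemma 3.2 then gives (3.5). □

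**Lemma 3.4** *Under (C1)–(C3), $\mathbb P(\Omega\ne\emptyset)\to1$. For the pair of Lemma 3.1, the vector $\tilde x$ of Lemma 3.3 satisfies $\tilde x\approx x^*$.*

*Proof* Let $C_R,Q_R$ be the intersections of $C,Q$ with the closed balls of radius $R$ about the origin.

**Claim 1.** For a large constant $R$, the set $AC_R-Q_R$ contains the ball of radius $\eta/2$ about the origin with probability tending to one.

Apply Lemma 2.1(3) with $\|u\|=1$, $x\in C_R$ and $\Psi=\max_{y\in Q_R}\langle-u,y\rangle$. On its right side choose $x=P_C(\bar rg)$ and $y=P_Q(\|x\|h)$, which are bounded. By Lemma 2.2(1), the resulting value is at least

$$\langle g,x\rangle-\operatorname{dist}(\|x\|h,Q)\approx W(\bar r)-D(S(\bar r))\ge\eta.$$

With probability tending to one, the support function of the compact convex set $AC_R-Q_R$ is therefore at least $\eta/2$ on the unit sphere. This proves the claim. On this event $\Omega\ne\emptyset$ and $\|x^*\|\le R$.

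**Claim 2.** $\|x^*\|\lesssim\|\tilde x\|$.

Put $x'=P_C((1-\sigma)\tilde x-\gamma A^*\tilde v)$ and $y'=P_Q(A\tilde x+\tilde v)$. By (3.5), $x'\approx\tilde x$ and $y'\approx A\tilde x$. Hence $z=Ax'-y'\approx0$.

If $z=0$, then $x'\in\Omega$. Otherwise Claim 1 provides $x''\in C_R$ and $y''\in Q_R$ with $Ax''-y''=-\eta z/(2\|z\|)$. For $\theta=\|z\|/(\|z\|+\eta/2)$, the point $(1-\theta)x'+\theta x''$ lies in $\Omega$. Since $\theta\approx0$, the claim follows.

**Claim 3.** $\tilde x\approx x^*$.

The projection inequalities at $x'$ and $y'$ give

$$\langle\sigma\tilde x+\gamma A^*\tilde v,\,x^*-\tilde x\rangle\gtrsim0,\qquad\langle\tilde v,\,A(x^*-\tilde x)\rangle\lesssim0.$$

Since $\sigma$ is bounded away from zero, $\langle\tilde x,x^*-\tilde x\rangle\gtrsim0$. By Claim 2,

$$\|x^*-\tilde x\|^2=\|x^*\|^2-\|\tilde x\|^2-2\langle\tilde x,x^*-\tilde x\rangle\lesssim0.\qquad\square$$

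**Theorem 3.1** *Suppose that (C1)–(C3) hold. Then $\|x^*\|\approx s$, and for each fixed $n\ge0$ the iterates of Algorithm 3.1 satisfy*

$$\|x_n-x^*\|^2\approx E_n\le s^2(1-\sigma)^n.$$

*Proof* Regard the first $n+1$ steps as a procedure and extend it by Lemma 3.3. With $\tau_j=t\sqrt{1-q_j}$ and $\tau_j'=s\sqrt{1-p_j}$, the algorithm reads

$$v_{j+1}=T_2^{\tau_j'}(Ax_j+v_j),\qquad x_{j+1}=T_1^{\tau_{j+1}}(\beta x_j-A^*v_{j+1}).$$

We show by induction that

$$x_j\approx T_1^{\tau_j}(Gv_j),\qquad\|v_j\|^2\approx\langle v_j,\tilde v\rangle\approx t^2q_j.\tag{3.8}$$

This holds for $j=0$. If it holds for $j$, then Lemma 3.2(1) and (3.4) give

$$\|x_j\|^2\approx\langle x_j,\tilde x\rangle\approx s^2p_j,\qquad Ax_j+v_j\approx Hx_j.\tag{3.9}$$

Hence $v_{j+1}\approx T_2^{\tau_j'}(Hx_j)$, and Lemma 3.2(2) gives (3.8) for $j+1$.

By (3.9), $\|x_n-\tilde x\|^2\approx s^2p_n-2s^2p_n+s^2=E_n$. Lemmas 3.1 and 3.4 complete the proof. □

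### 3.2 The Algorithm 3.2

Omitting the averages and starting at a random point costs exactly a factor of two.

> **Algorithm 3.2** The inertial projection algorithm for (SVIP)
>
> **Initialization:** Draw a copy $g_0$ of $g$. Set $x_0=P_C(rg_0)$ and $v_0=0$.
>
> **Iterative Steps:** For $n\ge0$, compute
>
> $$\begin{cases}v_{n+1}=(I-P_Q)(Ax_n+v_n),\\ x_{n+1}=P_C\bigl((1-\sigma)x_n-\gamma A^*v_{n+1}\bigr).\end{cases}$$

**Theorem 3.2** *Suppose that (C1)–(C3) hold. For each fixed $n\ge0$, the iterates of Algorithm 3.2 satisfy $\|x_n-x^*\|^2\approx2E_n$.*

*Proof* Extend the first $n+1$ steps by Lemma 3.3. The algorithm is (3.6) with $\|x_0\|\approx s$, so (3.7) holds.

The vector $x_0$ is independent of the Gaussian vectors of Lemma 2.3. Lemma 2.2(3), with $V=\operatorname{span}\{x_0\}$ and $z=0$, followed by concentration in $g_0$, gives

$$\langle x_0,\tilde x\rangle\approx\langle x_0,T_1^t(0)\rangle\approx\|T_1^t(0)\|^2=s^2p_0.$$

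Induction with Lemma 3.2 yields $\langle x_n,\tilde x\rangle\approx s^2p_n$. Since $\|x_n\|\approx\|\tilde x\|\approx s$ and $\tilde x\approx x^*$, the result follows. □

### 3.3 The Lower Bound

The relations (3.4) express the solution through the Gaussian vectors of *any* method. A query chosen in an early round is independent of the later vectors. It can therefore correlate only with the part of the solution that remains after averaging over them.

**Lemma 3.5** *Fix a calibrated pair and an integer $n$, and extend an $n$-round method by Lemma 3.3. Let $\mathcal U_j$ and $\mathcal V_j$ be the spans of the $e$'s and $f$'s attached to its first $j$ rounds. Then, for $0\le j<n$,*

$$\|P_{\mathcal U_{j+1}}\tilde x\|^2\lesssim s^2p_j,\qquad\|P_{\mathcal V_{j+1}}\tilde v\|^2\lesssim t^2q_{j+1}.$$

*Proof* Suppose that $\|P_{\mathcal V_j}\tilde v\|^2\lesssim t^2q_j$, as is true for $j=0$. Write $\tilde v=v'+v''$ with $v'=P_{\mathcal V_j}\tilde v$.

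Let $\Gamma$ have as its columns the vectors $g_i$ attached to all left queries after round $j$, including those of the extension. Then $Gv''=\Gamma a$ with $\|a\|=\|v''\|$. The subspace

$$V=\mathcal U_{j+1}+G\mathcal V_j$$

has dimension $o(N)$ and is determined before the first answer of round $j+1$. By Lemma 2.3(2), it is independent of $\Gamma$.

The vectors $Gv'\in V$ and $a$ may depend on $\Gamma$, but Lemma 2.2(3) is uniform in them. Together with (3.4), it gives

$$P_V\tilde x\approx P_VT_1(Gv'+\Gamma a)\approx P_VT_1^{\|v''\|}(Gv').$$

Since $\|v'\|^2+\|v''\|^2\approx t^2$, Lemma 3.2(1) and the monotonicity of $\phi$ yield

$$\|P_{\mathcal U_{j+1}}\tilde x\|^2\lesssim\bigl\|T_1^{\|v''\|}(Gv')\bigr\|^2\approx s^2\phi(\|v'\|^2/t^2)\lesssim s^2p_j.$$

Next write $\tilde x=x'+x''$ with $x'=P_{\mathcal U_{j+1}}\tilde x$. The subspace $\mathcal V_{j+1}+H\mathcal U_{j+1}$ is independent of the vectors $h_i$ attached to queries after round $j+1$. The same argument gives

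$$\|P_{\mathcal V_{j+1}}\tilde v\|^2\lesssim\bigl\|T_2^{\|x''\|}(Hx')\bigr\|^2\approx t^2\psi(\|x'\|^2/s^2)\lesssim t^2q_{j+1}.$$

This closes the induction. □

**Theorem 3.3** *Suppose that (C1)–(C3) hold, and fix $n\ge0$. The output $\hat x$ of every $n$-round method satisfies*

$$\|\hat x-x^*\|^2\gtrsim E_n.$$

*Proof* Append a round whose only query is $\hat x$, so that $\hat x\in\mathcal U_{n+1}$. Lemmas 3.4 and 3.5 give

$$\|\hat x-x^*\|^2\ge\operatorname{dist}(x^*,\mathcal U_{n+1})^2\approx\|\tilde x\|^2-\|P_{\mathcal U_{n+1}}\tilde x\|^2\gtrsim s^2(1-p_n).\qquad\square$$

**Remark 3.2** The three theorems have the following consequences in this model.

(i) Algorithm 3.1 is asymptotically optimal for every admissible pair $F_1,F_2$ and for all fixed $n$ at once. Line searches, longer memory and $o(N)$ parallel products cannot improve on it. If $\sigma<1$, Algorithm 3.2 reaches the same accuracy with at most $\lceil\log2/\log(1/(1-\sigma))\rceil$ additional rounds.

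(ii) The Mann-type methods of [6] have, in the notation of that paper, the form $x_{n+1}=(1-\sigma_n-\tau_n)u_n+\tau_ng_n$. Here $u_n$ is the inertial extrapolation and $\|g_n-x^*\|\le\|u_n-x^*\|$. Hence

$$\sigma_n\|x^*\|\le\|x_{n+1}-x^*\|+\|u_n-x^*\|.$$

Since $\sum_n\sigma_n=\infty$, their errors cannot decay geometrically when $x^*\ne0$. The optimal curve $E_n$ does decay geometrically, at a rate bounded independently of the dimension.

## 4 Applications

### 4.1 Application to Split Feasibility Problems

Taking $F_1,F_2$ to be normal cone operators gives the problem of finding $x\in C$ with $Ax\in Q$. Suppose that $C$ and $Q$ are polyhedra. Let $d_C$ be the expected dimension of the smallest face of $C$ containing $P_C(rg)$. Let $d_Q$ be the expected codimension of the smallest face of $Q$ containing $P_Q(sh)$. Lemma 2.1(2) gives

$$\gamma=N/d_C,\qquad1-\sigma=d_Q/d_C.$$

**Corollary 4.1** *Let $C,Q$ be polyhedra satisfying (C1)–(C3), and suppose that $s,\phi,\psi$ do not depend on $N$. Let $n(\epsilon)$ be the least $n$ for which some $n$-round method achieves $\|\hat x-x^*\|^2\lesssim\epsilon$. Then*

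$$n(\epsilon)=\min\{n:E_n\le\epsilon\}\sim\frac{\log(1/\epsilon)}{\log(d_C/d_Q)}\qquad(\epsilon\to0).$$

*Proof* The equality follows from Theorems 3.1 and 3.3. Since $t>0$, neither $P_C$ nor $I-P_Q$ is constant. Thus $\phi,\psi$ are strictly increasing on $[0,1]$, so $m>0$ and $p_n<1$. As $p_n\to1$, we obtain $E_{n+1}/E_n\to m$. Lemma 3.1 gives $m=d_Q/d_C$. □

### 4.2 Application to Compressed Sensing

Let $b=Ax^\natural+w$, where the signal $x^\natural$ and the noise $w$ are deterministic. Consider

$$\mathcal L_*=\min_{x\in C}\mathcal L(x),\qquad\mathcal L(x)=\tfrac12\|Ax-b\|^2,\qquad C=\{x:\|x\|_1\le\|x^\natural\|_1\}.\tag{LASSO}$$

This is the model of [6, Example 5.3], with radius $\|x^\natural\|_1$ and without orthonormalizing the rows of $A$. Let $Z$ be a standard normal variable, and let $\|x\|_0$ count the nonzero entries of $x$. In place of (C1)–(C3), assume the following.

(C4) $M/N\to\delta\in(0,\infty)$, $\|w\|\to\nu\in(0,\infty)$ and $\|x^\natural\|_0/N\to\kappa$. The empirical law of the entries of $\sqrt N x^\natural$ converges, weakly and in second moment, to the law of a variable $X$ with $0<\mathbb EX^2<\infty$.

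(C5) $\delta>\Delta:=\inf_{\lambda\ge0}\bigl[\kappa(1+\lambda^2)+(1-\kappa)\,\mathbb E(|Z|-\lambda)_+^2\bigr]$.

Condition (C5) is the usual threshold for $\ell_1$ recovery. If $K$ is the closed cone generated by $C'=C-x^\natural$, then $\limsup\mathbb E\|P_Kg\|^2\le\Delta$ [25, Sect. 4].

Take $X$ independent of $Z$, and put $\operatorname{st}_\lambda(y)=\operatorname{sign}(y)(|y|-\lambda)_+$. For $\theta>0$, let $\lambda(\theta)>0$ be the unique solution of $\mathbb E|\operatorname{st}_\lambda(X+\theta Z)|=\mathbb E|X|$. Define

$$S_\infty(\theta)^2=\mathbb E\bigl(\operatorname{st}_{\lambda(\theta)}(X+\theta Z)-X\bigr)^2,\qquad\mu(\theta)=\mathbb P\bigl(|X+\theta Z|>\lambda(\theta)\bigr).$$

We use the AMP iteration of [13], with the threshold selected by the projection. Starting from $x_0=0$ and $v_0=0$, compute

$$v_{n+1}=Ax_n-b+\frac{\|x_n\|_0}{M}\,v_n,\qquad x_{n+1}=P_C\Bigl(x_n-\frac NM A^*v_{n+1}\Bigr).\tag{4.1}$$

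**Theorem 4.1** *Suppose that (C4) and (C5) hold. The equation $\delta^2r^2=\nu^2+\delta S_\infty(r)^2$ has a unique root $r>0$, and $\alpha=\mu(r)/\delta$ lies in $(0,\Delta/\delta]$. There are constants $c_1,c_2>0$ such that the following hold for each fixed $n\ge1$.*

(1) *The iteration (4.1) satisfies $\mathcal L(x_n)-\mathcal L_*\lesssim c_2\alpha^n$.*

(2) *Every $n$-round method that is given $b$ and returns $\hat x\in C$ satisfies $\mathcal L(\hat x)-\mathcal L_*\gtrsim c_1\alpha^n$, even if it also knows $x^\natural$ and $w$.*

*Proof* Constants denoted by $c$ do not depend on $n$ or $N$.

**Claim 1.** Let $z\approx x^\natural+\Gamma a$, where $\Gamma$ is as in Lemma 2.2 and $\|a\|\approx\theta$ for a constant $\theta>0$. Then

$$P_Cz\approx N^{-1/2}\operatorname{st}_{\lambda(\theta)}(\sqrt N z),\qquad\|P_Cz\|_0/N\approx\mu(\theta).\tag{4.2}$$

Let $\chi$ be a Lipschitz function on $\mathbb R$. Apply Lemma 2.2(1) to the map $u\mapsto N^{-1/2}\bigl(\chi(\sqrt N(x_i^\natural+u_i))\bigr)_i$ and the constant map $N^{-1/2}(1,\dots,1)$. This gives

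$$N^{-1}\sum_i\chi(\sqrt Nz_i)\approx\mathbb E\chi(X+\theta Z).$$

The vector $\sqrt NP_Cz$ is obtained by soft thresholding $\sqrt Nz$ at the least level that meets the $\ell_1$ constraint. Taking $\chi=|\operatorname{st}_\lambda|$ with $\lambda$ on either side of $\lambda(\theta)$ shows that this level tends to $\lambda(\theta)$ in probability. Since $X+\theta Z$ has no atoms, (4.2) follows.

**Claim 2.** The root $r$ exists and is unique. The maps $T_1=P_{C'}(\cdot/\delta)$ and $T_2(z)=z-w$ form a calibrated pair with $s=S_\infty(r)$, $t=\delta r$, $\beta=\delta$ and $m=\alpha$. Moreover, $E_n\ge c\,\alpha^n$ with $c>0$.

For $z=x^\natural+\theta g$, the first relation in (4.2) also holds in mean square, since both sides have norm at most $\|z\|$. Thus

$$\mathbb E\|P_{C'}(\theta g)\|^2\to S_\infty(\theta)^2,\qquad\omega_{P_{C'}}(\theta)\to\mu(\theta).$$

In particular, $S_\infty(\theta)$ and $\theta\mu(\theta)$ are 1-Lipschitz.

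Put $y_\theta=P_{C'}(\theta g)/\theta=P_{C'/\theta}\,g$. Since $0\in C'$, the norm $\|y_\theta\|$ is nonincreasing in $\theta$ [26, Lemma 2.2]. The sets $C'/\theta$ shrink as $\theta$ grows, so

$$2\langle g,y_\theta\rangle=\|g\|^2+\|y_\theta\|^2-\operatorname{dist}(g,C'/\theta)^2$$

is nonincreasing too. Also $\|y_\theta\|^2\le\langle g,y_\theta\rangle\le\|P_Kg\|\,\|y_\theta\|$. Taking expectations and limits shows that $S_\infty(\theta)/\theta$ and $\mu(\theta)$ are nonincreasing, with

$$S_\infty(\theta)^2/\theta^2\le\mu(\theta)\le\Delta.$$

Hence $(\nu^2+\delta S_\infty(\theta)^2)/\theta^2$ decreases strictly from infinity to a limit below $\delta^2$. This gives the unique root $r$, and $0<\alpha\le\Delta/\delta$.

Write $\lambda=\lambda(r)$. By (4.2), the calibration identities hold with

$$\phi(\rho)=s^{-2}\,\mathbb E\bigl[(\operatorname{st}_\lambda(X+rZ)-X)(\operatorname{st}_\lambda(X+rZ_\rho)-X)\bigr],\qquad\psi(\rho)=\frac{\nu^2+\delta s^2\rho}{t^2}.$$

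Lemma 2.1(2), applied conditionally on $X$, shows that $\phi$ is a generating function with

$$\phi'(\rho)=\frac{r^2}{s^2}\,\mathbb P\bigl(|X+rZ|>\lambda,\ |X+rZ_\rho|>\lambda\bigr).$$

Therefore $m=\mu(r)/\delta=\alpha$.

For $\rho\in[0,1]$, a given level separates $Z$ and $Z_\rho$ with probability at most $c\sqrt{1-\rho}$. Indeed, $Z+Z_\rho$ has bounded density and is independent of $Z-Z_\rho$. It follows that $\phi'(\rho)\ge\phi'(1)-c\sqrt{1-\rho}$, and so

$$E_{n+1}\ge\bigl(\alpha-c\sqrt{E_n}\bigr)E_n.$$

Both generating functions are nonconstant, so $0<E_n\le s^2\alpha^n$. Thus $\sum_n\sqrt{E_n}<\infty$, and the last inequality gives $\inf_nE_n/\alpha^n>0$.

**Claim 3.** For the vectors of Lemma 3.3, uniformly over $u$ in bounded subsets of $C'$,

$$\mathcal L(x^\natural+u)-\mathcal L_*\approx\tfrac12\|A(u-\tilde x)\|^2+(1-\alpha)\langle A^*\tilde v,u-\tilde x\rangle,\qquad\langle A^*\tilde v,u-\tilde x\rangle\gtrsim0.\tag{4.3}$$

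Here (3.5) reads

$$\tilde x\approx x':=P_{C'}(\tilde x-A^*\tilde v/\delta),\qquad A\tilde x-w\approx(1-\alpha)\tilde v.\tag{4.4}$$

The projection inequality gives the second relation in (4.3). Expanding the square gives the first, with $\mathcal L(x^\natural+\tilde x)$ in place of $\mathcal L_*$.

By Lemma 2.1(3), $\min\{\|Au\|:u\in K,\ \|u\|=1\}\gtrsim\sqrt\delta-\sqrt\Delta>0$. Hence every fixed sublevel set of $\mathcal L$ in $C$ is bounded. Since $\mathcal L_*\le\|w\|^2/2$, this applies to the minimizers, and so $\mathcal L_*\gtrsim\mathcal L(x^\natural+\tilde x)$. The reverse inequality follows from $x'\in C'$.

**Claim 4.** Statement (1) holds.

Put $u_n=x_n-x^\natural$, so that $Ax_n-b=Au_n-w$. Regard a fixed number of steps of (4.1) as a procedure with queries $u_n,v_n$, and extend it by Lemma 3.3. Define

$$\delta^2r_1^2=\nu^2+\delta\,\mathbb EX^2,\qquad\delta^2r_{n+1}^2=\nu^2+\delta S_\infty(r_n)^2,\qquad\alpha_n=\mu(r_n)/\delta.$$

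For $n\ge1$ we have

$$v_n\approx Hu_{n-1}-w,\quad\|v_n\|\approx\delta r_n,\quad u_n\approx P_{C'}(Gv_n/\delta),\quad G^*u_n\approx\alpha_nv_n,\quad\frac{\|x_n\|_0}M\approx\alpha_n.$$

Indeed, the first relation holds for $n=1$ by (2.2). Given the first, Lemma 2.2 yields the second and $H^*v_n\approx\delta u_{n-1}$. By (2.1), $u_{n-1}-(N/M)A^*v_n\approx Gv_n/\delta$. This gives the third relation, and the last two follow from Lemma 2.2(2) and (4.2). By (2.1), those two imply the first relation for $n+1$.

Consequently $\|v_n-\tilde v\|^2\approx\delta\|u_{n-1}-\tilde x\|^2$. Firm nonexpansiveness of $P_{C'}$ gives

$$\begin{aligned}\delta\|u_n-\tilde x\|^2&\lesssim\langle\alpha_nv_n-\alpha\tilde v,\,v_n-\tilde v\rangle\\&=\frac{\alpha_n+\alpha}2\|v_n-\tilde v\|^2+\frac{\alpha_n-\alpha}2\bigl(\|v_n\|^2-\|\tilde v\|^2\bigr).\end{aligned}$$

The last term is $\lesssim0$, because $\mu$ is nonincreasing. Therefore

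$$\|u_n-\tilde x\|^2\lesssim c\prod_{j=1}^n\frac{\alpha_j+\alpha}2\le c\,(\Delta/\delta)^n.$$

Since $\delta|r_n-r|\lesssim\|v_n-\tilde v\|$, the numbers $r_n$ tend to $r$ geometrically. They lie in $[\nu/\delta,\infty)$, where $\mu$ is Lipschitz. Hence $\sum_n|\alpha_n-\alpha|<\infty$, and the product is at most $c\,\alpha^n$. We obtain

$$\|u_n-\tilde x\|^2+\|u_{n-1}-\tilde x\|^2+\|v_n-\tilde v\|^2\lesssim c\,\alpha^n.$$

The projection inequality at $u_n$, tested with $x'$, gives

$$\langle A^*v_n,u_n-\tilde x\rangle\lesssim\delta\langle u_{n-1}-u_n,u_n-\tilde x\rangle\lesssim c\,\alpha^n.$$

Replacing $v_n$ by $\tilde v$ changes the left side by an amount $\lesssim c\,\alpha^n$. Now (4.3) proves (1).

**Claim 5.** Statement (2) holds.

Prepend a round that queries $x^\natural$ and thereby produces $b$. Append a round with right query $\hat x$ and left query $A\hat x-b$. This is an $(n+2)$-round method, and $A\hat x-b\in\mathcal V_{n+2}$. By Lemma 3.5,

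$$\|A\hat x-b-(1-\alpha)\tilde v\|^2\gtrsim(1-\alpha)^2t^2(1-q_{n+2})=(1-\alpha)^2\delta E_{n+1}.$$

On the event $\mathcal L(\hat x)-\mathcal L_*\le t^2$, the vector $\hat x$ is bounded. There (4.3) and (4.4) give

$$\mathcal L(\hat x)-\mathcal L_*\gtrsim\tfrac12(1-\alpha)^2\delta E_{n+1}.$$

Off that event the same bound holds because $\delta E_{n+1}\le t^2$. Claim 2 completes the proof. □

**Remark 4.1** The proof shows that $\alpha=\lim_n\lim_N\|x_n\|_0/M$, the inner limit being in probability. The best possible rate for (LASSO) is thus the limiting number of nonzero entries divided by the number of measurements. It is also the limiting inertial parameter in (4.1).

## 5 Explicit Examples

The values below come from the formulas above, not from simulations. Throughout, $M/N=\delta$ is fixed.

**Example 5.1** Let $C=\mathbb R^N$ and $Q=\{b\}$ with $\|b\|=1$. Conditions (C1)–(C3) hold exactly when $\delta<1$. We find

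$$\gamma=1,\quad\sigma=1-\delta,\quad\phi(\rho)=\rho,\quad\psi(\rho)=1-\delta+\delta\rho,\quad E_n=\frac{\delta^n}{1-\delta}.$$

This agrees with the known error curve of the conjugate gradient method for Wishart matrices [10].

**Example 5.2** Let $C=\mathbb R^N_+$ and $Q=\{b\}$ with $\|b\|=1$. Conditions (C1)–(C3) hold exactly when $\delta<1/2$, the classical threshold for solvability. Here $\gamma=2$, $\sigma=1-2\delta$, $s^2=2/(1-2\delta)$, and

$$\phi(\rho)=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}\pi,\qquad\psi(\rho)=1-2\delta+2\delta\rho.$$

The optimal linear rate is $2\delta$. For $\delta=1/4$, the optimal relative squared errors $E_n/s^2$ for $n=0,1,2$ are about $0.682$, $0.280$ and $0.124$.

As $\delta\uparrow1/2$, the ratio $E_n/s^2$ increases to $1-\phi^{\circ(n+1)}(0)$. The expansion

$$1-\phi(1-u)=u-\frac{2\sqrt2}{3\pi}u^{3/2}+O(u^{5/2})$$

shows that this limit is asymptotic to $9\pi^2/(2n^2)$. The same recursion arises for deep ReLU networks [27]. Thus a prescribed relative accuracy costs a bounded number of rounds all the way up to the threshold, in contrast with Example 5.1.

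**Example 5.3** The first signal recovery test in [6] has proportions $\delta=1/2$ and $\kappa=10/512$. Taking $\lambda=1.7$ in (C5) gives $\Delta<0.103$. For independent Gaussian measurements in these proportions, Theorem 4.1 therefore gives $\alpha<0.21$ at every positive noise level.

## 6 The Conclusion

For a large Gaussian matrix and any operators satisfying (C1)–(C3), we determined the least error with which the minimum-norm solution of (SVIP) can be computed in $n$ rounds of matrix–vector products. We also gave an inertial algorithm that attains it. The same argument identified the optimal linear rate for the constrained LASSO under (C4) and (C5).

The results concern fixed $n$ as $N\to\infty$, and they do not count the cost of the projections. They do not assert convergence as $n\to\infty$ for a fixed matrix. Matrices with orthonormal rows or non-Gaussian entries are not covered.
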